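# The exact regularization threshold for kernel-based quantile regression with dependent data

Claude

*Autonomous unpublished manuscript*

## SUMMARY

Kernel-based quantile regression is known to be risk consistent for independent data if $\lambda_n\to0$ and $\lambda_n^2n\to\infty$. We determine, for every rate of $\beta$-mixing, exactly which regularization sequences guarantee risk consistency. They are the null sequences bounded below by a positive multiple of an explicit critical sequence, and this condition is already necessary for the Gaussian kernel. Convergence in measure to the conditional quantiles behaves differently. It holds almost surely down to $\lambda_n$ of order $1/n$, however slowly the process mixes, and also for ergodic processes with conditional densities. For polynomial mixing rates we find the critical exponents of the intermediate $L_p$-distances.

KEY WORDS: absolute regularity; consistency; ergodic process; kernel; quantile regression; regularization

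## 1. INTRODUCTION

Let $Z_t=(X_t,Y_t)$, $t\in\mathbb Z$, be a strictly stationary process with values in $\mathcal X\times\mathcal Y$, where $\mathcal X\subset\mathbb R^d$ and $\mathcal Y\subset\mathbb R$ are closed. We write $P$ for the law of $Z_0$ and always assume $|P|_1:=\mathbb E|Y_0|<\infty$. Given $\tau\in(0,1)$ and the observations $Z_1,\dots,Z_n$, we want to estimate the interval of conditional quantiles
$$F^*(x)=[q_-(x),q_+(x)]:=\{q\in\mathbb R: P(Y\le q\,|\,x)\ge\tau,\ P(Y\ge q\,|\,x)\ge1-\tau\}.$$
Its points are the minimizers of the conditional expectation of the pinball loss $L_\tau(r):=\tau r_++(1-\tau)r_-$, see Koenker and Bassett [1]. We put $\mathcal R(f):=\mathbb E_PL_\tau(Y-f(X))$ and denote the infimum over all measurable $f$ by $\mathcal R^*$.

Call a kernel $k$ on $\mathcal X$ *admissible* if it is bounded and measurable and its reproducing kernel Hilbert space $H$ is separable and dense in $L_1(P_X)$. Gaussian kernels are admissible for every $P$ [2, Theorem 4.63]. The kernel-based quantile regression (KBQR) estimator of Schölkopf *et al.* [3] and Takeuchi *et al.* [4] is
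$$f_n:=\arg\min_{f\in H}\ \frac1n\sum_{t=1}^nL_\tau(Y_t-f(X_t))+\lambda_n\|f\|_H^2,\qquad \lambda_n>0. \tag{1}$$

For independent observations, Christmann and Steinwart [5] proved that $\mathcal R(f_n)\to\mathcal R^*$ in probability if $\lambda_n\to0$ and $\lambda_n^2n\to\infty$. The convergence is almost sure if $\lambda_n^{2+\delta}n\to\infty$ for some $\delta>0$. From this they deduced convergence in measure to a unique quantile function. Christmann *et al.* [6] later treated heavy tails by shifting the loss, and Hable and Christmann [7] and Köhler [8] passed from risk consistency to $L_1$-consistency. For bounded responses, the stability bounds of Bousquet and Elisseeff [9] show that $n\lambda_n\to\infty$ can replace $\lambda_n^2n\to\infty$.

For dependent data, Steinwart *et al.* [10] showed that a law of large numbers ensures consistency for some sequence $(\lambda_n)$ that depends on the process; see also Massiani *et al.* [11]. Explicit sufficient conditions under mixing are given in [10] and follow from the bounds of Mohri and Rostamizadeh [12]. Learning rates for clipped estimators, under further assumptions on $P$ and $H$, can be found in [13, 14].

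Our first main result, Theorem 3, gives a condition that is both necessary and sufficient. KBQR is risk consistent for all admissible kernels and all processes with $\beta$-mixing coefficients $\beta(j)=o(b_j)$ if and only if
$$\lambda_n\to0\qquad\text{and}\qquad \inf_{m\ge1}\Big\{\frac1n\sum_{j=0}^{m-1}b_j+b_m^2\Big\}=O(\lambda_n).$$
Our second main result, Theorem 4, shows that convergence in measure to the quantiles needs no mixing rate, and can hold without mixing. In particular, it persists in situations where the risk is unbounded. Theorems 5 and 6 cover almost sure convergence and the distances between these two extremes.

Section 2 introduces the dependence conditions. Section 3 states the results, and Section 4 gives examples and a quantitative comparison with earlier work. The proofs are collected in the Appendix.

## 2. DEPENDENCE COEFFICIENTS AND THE CRITICAL SEQUENCE

For probability measures we write $\|\mu-\nu\|:=\sup_A|\mu(A)-\nu(A)|$. For $j\ge1$, the coefficient $\beta(j)$ is this distance between the joint law of $(Z_t)_{t\le0}$ and $(Z_t)_{t\ge j}$ and the product of their laws. The process is *$\beta$-mixing*, or absolutely regular, if $\beta(j)\to0$.

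We also use two smaller coefficients. Let $\mathcal F_t:=\sigma(Z_s:s\le t)$, let $\nu_j$ be the regular conditional distribution of $X_0$ given $\mathcal F_{-j}$, and let $\nu_j^\perp$ be its singular part with respect to $P_X$. Define
$$\beta_X(j):=\mathbb E\|\nu_j-P_X\|,\qquad \beta_\perp(j):=\mathbb E\,\nu_j^\perp(\mathcal X).$$
Then $\beta_\perp(j)\le\beta_X(j)\le\beta(j)$. We call $Z$ *asymptotically dominated* if it is ergodic and $\inf_j\beta_\perp(j)=0$.

**Proposition 1.**
*The process $Z$ is asymptotically dominated in each of the following cases:*

(i) *$Z$ is $\beta$-mixing.*

(ii) *$Z$ is ergodic, and there are a $j\ge1$ and a non-random $\sigma$-finite measure $\mu$ such that $\nu_j\ll\mu$ almost surely.*

A *rate* is a null sequence $b=(b_j)_{j\ge0}$ with $1=b_0\ge b_1\ge\cdots$. Let $\mathcal M(b)$ be the class of stationary processes with $|P|_1<\infty$ such that, for every $\varepsilon>0$, we have $\beta(j)\le\varepsilon b_j$ for all large $j$. Each of these classes contains all i.i.d. processes with $|P|_1<\infty$. The *critical sequence* of $b$ is
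$$\rho_n=\rho_n(b):=\inf_{m\ge1}\Big\{\frac1n\sum_{j=0}^{m-1}b_j+b_m^2\Big\}. \tag{2}$$
This definition also makes sense for real $n\ge1$, and $\rho_n$ is non-increasing in $n$.

**Lemma 2.**
*For every rate, $\max\{1/n,b_n^2\}\le\rho_n\to0$. If $b$ is summable, then $\rho_n\asymp1/n$. Every process with $\sum_j\beta(j)<\infty$ belongs to $\mathcal M(b)$ for some summable rate $b$.*

## 3. MAIN RESULTS

Uniqueness of the quantiles is not assumed. We measure the distance to $F^*$ by
$$d_0(f):=\int\min\{1,\operatorname{dist}(f(x),F^*(x))\}\,dP_X(x),\qquad d_p(f):=\int\operatorname{dist}(f(x),F^*(x))^p\,dP_X(x),$$
where $0<p\le1$. Since $L_\tau$ is 1-Lipschitz,
$$0\le\mathcal R(f)-\mathcal R^*\le d_1(f). \tag{3}$$

**Theorem 3.**
*Let $\tau\in(0,1)$, let $b$ be a rate and let $(\lambda_n)$ be a sequence of positive numbers. The following statements are equivalent:*

(i) *$\lambda_n\to0$ and $\inf_n\lambda_n/\rho_n(b)>0$.*

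(ii) *For all $\mathcal X$ and $\mathcal Y$, every $Z\in\mathcal M(b)$ and every admissible kernel, $\mathcal R(f_n)\to\mathcal R^*$ and $d_1(f_n)\to0$ in probability.*

(iii) *For some Gaussian kernel on some $\mathcal X=\mathbb R^d$, we have $\mathcal R(f_n)\to\mathcal R^*$ in probability for every $Z\in\mathcal M(b)$ with $|Y_0|\le1$.*

The rate $b$ may be arbitrarily slow or irregular, and the boundary case $\lambda_n\asymp\rho_n$ is included. By Lemma 2, summable mixing coefficients allow the same regularization sequences as independence.

For the distance $d_0$, the mixing rate plays no role.

**Theorem 4.**
*Let $Z$ be asymptotically dominated and $k$ be admissible. With probability one, $d_0(f_n)\to0$ holds simultaneously for all $\tau\in(0,1)$ and all sequences satisfying*
$$\lambda_n\to0\qquad\text{and}\qquad\inf_nn\lambda_n>0. \tag{4}$$

As the exceptional set does not depend on $(\lambda_n)$, the parameter may be chosen from the data by any rule that respects (4). Some assumption beyond ergodicity is to be expected in view of the negative results of Nobel [15]. The closest precursors of Theorem 4 that we know are the uniform laws of Nobel and Dembo [16], for a fixed function class under $\beta$-mixing without a rate, and the work of Györfi [17] on density estimation for ergodic processes with conditional densities.

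The next result concerns almost sure convergence in the stronger distances. It uses only the coefficient $\beta_X$.

**Theorem 5.**
*Let $Z$ be ergodic with $\beta_X(j)=O(j^{-a})$ for some $a>0$, let $k$ be admissible and let $0<p\le1$. Assume that $\lambda_n\to0$ and $\inf_nn^\gamma\lambda_n>0$ for some $\gamma\in(0,1]$ with*
$$\gamma<\frac{2a}{p(1+a)}.$$
*Then $d_p(f_n)\to0$ almost surely. In particular, if $a>1$, then (4) implies $\mathcal R(f_n)\to\mathcal R^*$ almost surely.*

For independent data, the last assertion and Theorem 4 contain Theorems 5 and 6 of [5], with (4) in place of both growth conditions used there.

Our final result supplies the necessity in Theorem 3. It also shows that the exponent $\min\{1,2a/(p(1+a))\}$ in Theorem 5 cannot be increased.

**Theorem 6.**
*Let $k$ be a Gaussian kernel on $\mathbb R^d$, $\tau\in(0,1)$, $0<p\le1$ and $b$ be a rate. Suppose that*
$$\liminf_{n\to\infty}\frac{\lambda_n}{\max\{\rho_n(b)^{1/p},\,1/n\}}=0.$$
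*Then there is a $Z\in\mathcal M(b)$, in which $Y_t\in\{-1,0,1\}$ is a function of $X_t$, such that $d_p(f_n)\to\infty$ in probability along a subsequence.*

Since $\rho_n\ge b_n^2$, every null sequence $(\lambda_n)$ satisfies this hypothesis for a sufficiently slow rate $b$. Hence $d_0$ cannot be replaced in Theorem 4 by any $d_p$ with $p>0$, whichever null sequence is used.

## 4. EXAMPLES

### 4.1. Polynomial and logarithmic mixing

Let $b_j=(1+j)^{-a}$. Balancing the two terms in (2) gives
$$\rho_n\asymp\begin{cases}n^{-2a/(1+a)}&\text{if }a<1,\\ n^{-1}\log n&\text{if }a=1,\\ n^{-1}&\text{if }a>1.\end{cases}$$
For $b_j=(\log(e+j))^{-a}$ one finds $\rho_n\asymp(\log n)^{-2a}$.

The table shows, for the polynomial rate and $\lambda_n=n^{-\gamma}$, the supremum of the exponents $\gamma$ for which risk consistency is obtained.

| Source | Responses | Supremum of $\gamma$ |
|---|---|---|
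| Steinwart *et al.* [10] | bounded | $\min\{a,1\}/2$ |
| Bound of Mohri and Rostamizadeh [12] | bounded | $2a/(1+2a)$ |
| Theorem 3 (optimal) | integrable | $\min\{1,\,2a/(1+a)\}$ |

The second row results from inserting the stability $1/(n\lambda_n)$ and the loss bound $\lambda_n^{-1/2}$ into the bound of [12] on the expected generalization gap. Note that [10] works under weaker mixing conditions and without stationarity, so its results are not contained in ours.

For instance, let $a=1/2$ and $\lambda_n=1/n$. Then $d_p(f_n)\to0$ almost surely for every $p<2/3$, whereas $d_p(f_n)$ can be unbounded for every $p\in(2/3,1]$.

### 4.2. Quantile autoregression with long memory

Let $Y_t=\sum_{i\ge0}c_i\xi_{t-i}$, where $c_0\ne0$, $\sum c_i^2<\infty$, and the $\xi_t$ are i.i.d. and centred with finite variance and a Lebesgue density. Put $X_t=(Y_{t-1},\dots,Y_{t-d})$. The process $Z$ is ergodic. Given $(\xi_t)_{t\le-d-1}$, the vector $X_0$ is an invertible affine image of $(\xi_{-1},\dots,\xi_{-d})$, so $\nu_{d+1}$ has a Lebesgue density. By Proposition 1, Theorem 4 applies, however slowly the covariances decay.

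## 5. CONCLUSION

Under $\beta$-mixing, KBQR needs regularization of order at least (2) to be universally risk consistent, and this order suffices. For null sequences between $1/n$ and the critical sequence, the estimator still converges in measure to the quantiles. It may, however, take large values on rarely visited parts of the input space, and these can make the risk unbounded.

We have kept the moment condition of [5]. Our counterexamples use an unbounded input space, so a particular kernel on a compact set may tolerate less regularization. We have not decided whether Theorem 5 remains true when $\gamma=2a/(p(1+a))\le1$.

## APPENDIX

Rescaling $k$ multiplies $\lambda_n$ by a constant, so we assume $\sup_xk(x,x)\le1$. Then $\|f\|_\infty\le\|f\|_H$. We write $\mu g:=\int g\,d\mu$, denote the empirical distribution of $Z_1,\dots,Z_n$ by $D_n$, and put
$$\tau_*:=\min\{\tau,1-\tau\},\quad [t]_M:=\max\{-M,\min\{t,M\}\},\quad \phi_M(t):=(|t|-M)_+,\quad \eta_M:=\mathbb E\phi_M(Y_0).$$
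Note that $\tau_*|r|\le L_\tau(r)\le|r|$ and that $\eta_M\to0$ as $M\to\infty$.

Markov's inequality gives $\tau_*|q_\pm(x)|\le\mathbb E_P(|Y|\,|\,x)$, so $q_\pm\in L_1(P_X)$. Since $\mathcal R(q_-)=\mathcal R^*$ and $\mathcal R$ is Lipschitz on $L_1(P_X)$, the infimum of $\mathcal R$ over any dense subset of $H$ equals $\mathcal R^*$.

We also have $\operatorname{dist}(f,F^*)\le2M+\phi_M(f)+\phi_M(q_-)$. Subadditivity and concavity of $t\mapsto t^p$ therefore give, for $M\ge1$ and $0<p\le1$,
$$d_p(f)\le(2Md_0(f))^p+P_X\big(\phi_M(f)^p\big)+P_X\big(\phi_M(q_-)^p\big). \tag{A1}$$

*Proof of Proposition 1.*
A $\beta$-mixing process is ergodic [18], and $\beta_\perp\le\beta$. This proves (i). In case (ii), $P_X=\mathbb E\nu_j$ has a $\mu$-density $g$. As $\mathbb E\nu_j(g=0)=0$, the measure $\nu_j$ is almost surely carried by $\{g>0\}$, where $\mu$ and $P_X$ are equivalent. Hence $\beta_\perp(j)=0$. □

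*Proof of Lemma 2.*
The bound $\rho_n\ge1/n$ follows from $b_0=1$. In (2), the second term is at least $b_n^2$ if $m\le n$, and the first is at least $b_n\ge b_n^2$ if $m>n$. Fixing $m$ shows $\limsup_n\rho_n\le b_m^2$, and letting $m\to\infty$ in (2) shows $\rho_n\le n^{-1}\sum_jb_j$.

If $\sum_j\beta(j)<\infty$, dominated convergence yields integers $1\le J_1\le J_2\le\cdots$ with $\sum_{j\ge1}\beta(\max\{j,J_i\})\le2^{-i}$. Set $b_0:=1$ and $b_j:=\sum_{i\ge1}\beta(\max\{j,J_i\})$ for $j\ge1$. This is a summable rate, and $b_j\ge i\beta(j)$ for $j\ge J_i$. □

We prove Theorem 4 first, since Theorems 3 and 5 build on it. We work on the canonical path space. Let $\mu_{t,m}$ be the regular conditional distribution of $Z_t$ given $\mathcal F_{t-m}$, chosen as the shift of $\mu_{0,m}$, and let $\bar\mu_{n,m}:=n^{-1}\sum_{t=1}^n\mu_{t,m}$.

The first lemma is a PAC-Bayes inequality. The splitting into residue classes used in its proof appears in Agarwal and Duchi [19] and Abélès *et al.* [20]. We write $\mathrm{KL}$ for the Kullback–Leibler divergence.

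**Lemma A1.**
*Let $\Pi$ be a distribution on a measurable space $\Theta$ and $g:\Theta\times\mathcal X\times\mathcal Y\to[0,1]$ be measurable. Put $g_Q:=\int g(\vartheta,\cdot)\,dQ(\vartheta)$. For $n,m\ge1$, $\theta\in(0,1]$ and $u>0$, with probability at least $1-e^{-u}$, all distributions $Q$ on $\Theta$ satisfy*
$$(1-\theta/2)\,\bar\mu_{n,m}g_Q\le D_ng_Q+\frac m{\theta n}\big(\mathrm{KL}(Q\|\Pi)+u\big).$$

*Proof.*
Let $\zeta_t(\vartheta):=\theta(1-\theta/2)\mu_{t,m}g(\vartheta,\cdot)-\theta g(\vartheta,Z_t)$. Since $e^{-\theta x}\le1-\theta(1-\theta/2)x$ on $[0,1]$, we have $\mathbb E(e^{\zeta_t}|\mathcal F_{t-m})\le1$. Let $S_r$ be the sum of $\zeta_t$ over $1\le t\le n$ with $t\equiv r \pmod m$. Successive conditioning gives $\mathbb Ee^{S_r}\le1$, and convexity gives $\mathbb Ee^{S}\le1$ for $S:=m^{-1}\sum_{r=1}^mS_r$.

By Fubini's theorem and Markov's inequality, $\int e^Sd\Pi\le e^u$ with probability at least $1-e^{-u}$. The claim now follows from the Donsker–Varadhan inequality $\int S\,dQ\le\mathrm{KL}(Q\|\Pi)+\log\int e^Sd\Pi$. □

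As in the margin bounds of Langford and Shawe-Taylor [21], we apply this lemma to Gaussian perturbations. Let $(e_i)_{i\ge1}$ be an orthonormal basis of $H$, padded with zeros if $\dim H<\infty$. Then $\sum_ie_i(x)^2=k(x,x)\le1$. For $\vartheta\in\Theta:=\mathbb R^{\mathbb N}$, put $W_\vartheta(x):=\sum_i\vartheta_ie_i(x)$ if the series converges, and $W_\vartheta(x):=0$ otherwise. If $(\sigma_i)$ is bounded and $f\in H$, then for each $x$
$$W_\vartheta(x)\sim N\Big(f(x),\sum_i\sigma_i^2e_i(x)^2\Big)\quad\text{under}\quad Q_f:=\bigotimes_iN(\langle f,e_i\rangle,\sigma_i^2). \tag{A2}$$

**Lemma A2.**
*Let $Z$ be asymptotically dominated and $M,C>0$. Let $\psi:\mathbb R^2\to[0,1]$ be 1-Lipschitz in each argument with $\psi(y,t)=\psi([y]_M,t)$, and write $\psi_f(x,y):=\psi(y,f(x))$. Then almost surely*
$$\limsup_{n\to\infty}\ \sup_{\|f\|_H^2\le Cn}(P\psi_f-D_n\psi_f)\le0.$$

*Proof.*
Fix $\varepsilon\in(0,1)$ and $m$ with $\beta_\perp(m)\le\varepsilon$.

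*Step 1: comparison of $P$ and $\bar\mu_{n,m}$.* Partition $\mathbb R$ into finitely many intervals $I_l$, with points $y_l$ such that $|\psi(y,t)-\psi(y_l,t)|\le\varepsilon$ for all $y\in I_l$ and all $t$. Let $h_{t,l}$ be the $P_X$-density of the absolutely continuous part of $\mu_{t,m}(\cdot\times I_l)$. A jointly measurable version is obtained as a limit of ratios along refining finite partitions of $\mathcal X$.

For each $l$, the sequence $(h_{t,l})_t$ is stationary, ergodic and bounded in the separable Banach space $L_1(P_X)$. By Mourier's ergodic theorem [22, Section 4.2], the averages of such a sequence converge almost surely in norm to its mean $\bar h_l:=\mathbb Eh_{0,l}$. The measures $P(\cdot\times I_l)-\bar h_lP_X$ are the expected singular parts. They are therefore non-negative, and their masses add up to $\beta_\perp(m)$. Consequently, every measurable $f$ satisfies
$$P\psi_f\le2\varepsilon+\sum_l\int\psi(y_l,f)\,\bar h_l\,dP_X,\qquad 
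\bar\mu_{n,m}\psi_f\ge-\varepsilon+\sum_l\int\psi(y_l,f)\,\frac1n\sum_{t=1}^nh_{t,l}\,dP_X.$$
Thus $\limsup_n\sup_f(P\psi_f-\bar\mu_{n,m}\psi_f)\le3\varepsilon$ almost surely.

*Step 2: comparison of $\bar\mu_{n,m}$ and $D_n$.* Put $V:=mC/\varepsilon^2$ and choose $i_0$ with $V\sum_{i>i_0}P_Xe_i^2\le\varepsilon^2$. In (A2) take $\sigma_i^2=\varepsilon^2$ for $i\le i_0$ and $\sigma_i^2=V$ for $i>i_0$. The bounded function $v:=(\sum_i\sigma_i^2e_i^2)^{1/2}$ satisfies $P_Xv\le\sqrt2\,\varepsilon$. For $g(\vartheta,x,y):=\psi(y,W_\vartheta(x))$ we have $|g_{Q_f}-\psi_f|\le v$.

Let $\Pi_n:=\bigotimes_{i\le i_0}N(0,n)\otimes\bigotimes_{i>i_0}N(0,V)$. If $\|f\|_H^2\le Cn$, then
$$\mathrm{KL}(Q_f\|\Pi_n)\le\frac{i_0}2\log\frac n{\varepsilon^2}+\frac{\|f\|_H^2}{2n}+\frac{\|f\|_H^2}{2V}\le\frac{i_0}2\log\frac n{\varepsilon^2}+\frac C2+\frac{\varepsilon^2n}{2m}.$$
Apply Lemma A1 with $\theta=\varepsilon$ and $u=2\log n$. By the Borel–Cantelli lemma, almost surely and uniformly over these $f$,
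$$\bar\mu_{n,m}\psi_f-D_n\psi_f\le\varepsilon+\bar\mu_{n,m}v+D_nv+o(1).$$
By Birkhoff's theorem, both averages of $v$ tend to $P_Xv$. Together with Step 1, the limit superior in the lemma is at most $7\varepsilon$. Now let $\varepsilon\to0$ along a sequence. □

**Lemma A3.**
*Under the assumptions of Theorem 4, the following holds with probability one. For all $\tau\in(0,1)$, all $(\lambda_n)$ satisfying (4) and all $M\in\mathbb N$,*
$$\limsup_{n\to\infty}\Big(\mathcal R([f_n]_M)-\mathcal R^*+\tau_*D_n\phi_M(f_n)+\lambda_n\|f_n\|_H^2\Big)\le2\eta_M. \tag{A3}$$
*In particular, $\lambda_n\|f_n\|_H^2\to0$.*

*Proof.*
Fix a countable dense set $H_0\subset H$. We work on the event of probability one on which the following two properties hold. First, the empirical means of $|y|$, $\phi_M(y)$ and $(y-h(x))_\pm$ converge to their expectations for all $M\in\mathbb N$ and $h\in H_0$. Second, Lemma A2 holds for $\psi(y,t)=([y]_M-[t]_M)_\pm/(2M)$ and all $M,C\in\mathbb N$. This event depends neither on $\tau$ nor on $(\lambda_n)$.

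Comparing $f_n$ in (1) with each $h\in H_0$ gives
$$\limsup_n\big(D_nL_\tau(y-f_n)+\lambda_n\|f_n\|_H^2\big)\le\mathcal R^*. \tag{A4}$$
By (4) it follows that $\|f_n\|_H^2=O(n)$. Hence Lemma A2 yields
$$\mathcal R([f_n]_M)\le PL_\tau([y]_M-[f_n]_M)+\eta_M\le D_nL_\tau([y]_M-[f_n]_M)+\eta_M+o(1). \tag{A5}$$
Both $t\mapsto[t]_M$ and $t\mapsto t-[t]_M$ are non-decreasing, and $L_\tau$ is additive on numbers of the same sign. Therefore
$$\begin{aligned}L_\tau(y-t)&=L_\tau([y]_M-[t]_M)+L_\tau\big((y-[y]_M)-(t-[t]_M)\big)\\&\ge L_\tau([y]_M-[t]_M)+\tau_*\phi_M(t)-\phi_M(y).\end{aligned}$$
Averaging this over the sample and using (A4) and (A5) gives (A3). The last claim follows by letting $M\to\infty$. □

*Proof of Theorem 4.*
Let $\Delta(x,t)$ be $\mathbb E_P(L_\tau(Y-t)\,|\,x)$ minus its minimum over $t$. For $P_X$-almost all $x$, this is a finite convex function of $t$ that vanishes exactly on $F^*(x)$. Moreover, $\mathcal R(f)-\mathcal R^*=\int\Delta(x,f(x))\,dP_X(x)$. For $\varepsilon>0$ put
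$$\Delta_\varepsilon(x):=\min\{\Delta(x,q_-(x)-\varepsilon),\ \Delta(x,q_+(x)+\varepsilon)\}>0.$$
If $\max_\pm|q_\pm(x)|\le M-\varepsilon$ and $\operatorname{dist}(f_n(x),F^*(x))\ge\varepsilon$, then $\Delta(x,[f_n(x)]_M)\ge\Delta_\varepsilon(x)$. On the event of Lemma A3 we thus obtain, for every $\delta>0$,
$$\limsup_nP_X\big(\operatorname{dist}(f_n,F^*)\ge\varepsilon\big)\le P_X\big(\max_\pm|q_\pm|>M-\varepsilon\big)+P_X(\Delta_\varepsilon<\delta)+2\eta_M/\delta.$$
Let first $M\to\infty$ and then $\delta\to0$. □

In view of (A1), the remaining task is to carry the tail bound in (A3) from $D_n$ over to $P_X$. The next lemma uses the stability argument of [9] and, as in [12], removes a window around one observation. We enlarge the window one step at a time, in the manner of telescoping arguments for weakly dependent sums [23]. The $j$th step then costs $\beta(j)/(n\lambda_n)$ instead of $1/(n\lambda_n)$.

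**Lemma A4.**
*Let $\pi_R$ be the metric projection of $H$ onto its closed centred ball of radius $R$. For all integers $1\le J\le m$ and all $M\ge0$,*
$$\mathbb E\,P_X\phi_{M+2J/(n\lambda_n)}(\pi_Rf_n)\le\mathbb E\,D_n\phi_M(f_n)+\frac6{n\lambda_n}\sum_{j=J}^{m-1}\beta(j)+6R\beta(m).$$

*Proof.*
Write $\lambda=\lambda_n$. For $S\subset\{1,\dots,n\}$, let $f_S$ minimize
$$G_S(f):=\frac1n\sum_{t\in S}L_\tau(Y_t-f(X_t))+\lambda\|f\|_H^2.$$
It depends measurably on the data [2, Lemma 6.23]. Strong convexity gives $G_S(f)-G_S(f_S)\ge\lambda\|f-f_S\|_H^2$. Adding this inequality for $S$ and for a subset $S'\subset S$, we get
$$2\lambda\|f_S-f_{S'}\|_H^2\le\frac{|S\setminus S'|}n\|f_S-f_{S'}\|_H.$$

Fix $i\in\{1,\dots,n\}$, and put $S_j:=\{t\in\{1,\dots,n\}:|t-i|\ge j\}$ and $g_j:=\pi_Rf_{S_j}$. Since $\pi_R$ is non-expansive, $\|g_j-g_{j+1}\|_\infty\le1/(n\lambda)$. Moreover, $g_0=\pi_Rf_n$ and $|g_0|\le|f_n|$. With $\phi:=\phi_{M+J/(n\lambda)}$ we therefore have, pointwise,
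$$\phi_{M+2J/(n\lambda)}(g_0)\le\phi(g_J)\le\phi_M(f_n). \tag{A6}$$
Write $\phi(g_J)=\sum_{j=J}^m\chi_j$, where $\chi_j:=\phi(g_j)-\phi(g_{j+1})$ for $j<m$ and $\chi_m:=\phi(g_m)$. Then $|\chi_j|\le1/(n\lambda)$ for $j<m$, and $|\chi_m|\le R$.

The function $\chi_j$ is determined by $U:=(Z_t)_{t\le i-j}$ and $U':=(Z_t)_{t\ge i+j}$. Make $U$ independent of $(Z_i,U')$, then make $Z_i$ independent of $U'$, and finally restore the joint law of $(U,U')$. These steps change the law of $(Z_i,U,U')$ by at most $\beta(j)$, $\beta(j)$ and $\beta(2j)$. So this law is within $3\beta(j)$ of the product of $P$ and the law of $(U,U')$.

It follows that $|\mathbb EP_X\chi_j-\mathbb E\chi_j(X_i)|$ is at most $6\beta(j)/(n\lambda)$ for $j<m$, and at most $6R\beta(m)$ for $j=m$. Sum over $j$, use (A6), and average over $i$. □

*Proof of Theorem 3.*
(i) ⇒ (ii). Choose $c>0$ with $\lambda_n\ge c\rho_n\ge c/n$ for all $n$. By Proposition 1, Theorem 4 and Lemma A3 apply. Comparing $f_n$ with $0$ in (1) gives $D_n|f_n|\le(1+1/\tau_*)D_n|y|$, and the right-hand side is uniformly integrable. Hence (A3) and Fatou's lemma yield
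$$\limsup_n\mathbb ED_n\phi_M(f_n)\le2\eta_M/\tau_*.$$

Let $\varepsilon>0$. Choose $M\in\mathbb N$ with $2\eta_M/\tau_*\le\varepsilon$ and $P_X\phi_M(q_-)\le\varepsilon$. Choose $J\ge1$ with $\beta(j)\le\varepsilon b_j$ for all $j\ge J$. Let $m_n$ be an index at which the expression in (2) is at most $2\rho_n$. Apply Lemma A4 with $m=\max\{m_n,J\}$ and $R=R_n:=\lambda_n^{-1/2}$. For $M':=M+2J/c$ this gives
$$\limsup_n\mathbb EP_X\phi_{M'}(\pi_{R_n}f_n)\le\big(1+12/c+6\sqrt{2/c}\big)\,\varepsilon=:K\varepsilon.$$
By Lemma A3, almost surely $\pi_{R_n}f_n=f_n$ for all large $n$. Now (A1) with $p=1$ and $M'$, Theorem 4 and Markov's inequality show
$$\limsup_n\mathbb P\big(d_1(f_n)>2\varepsilon+\sqrt\varepsilon\big)\le K\sqrt\varepsilon.$$
As $K$ does not depend on $\varepsilon$, we obtain $d_1(f_n)\to0$ in probability. Risk consistency follows from (3).

(ii) ⇒ (iii) holds because Gaussian kernels are admissible.

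(iii) ⇒ (i). If $Y_0$ is a function of $X_0$, then $\mathcal R^*=0$ and $\mathcal R(f)\ge\tau_*d_1(f)$. Thus Theorem 6 with $p=1$, whose proof below is independent of the present one, gives $\inf_n\lambda_n/\rho_n>0$.

Suppose that $\lambda_n\ge c>0$ along a subsequence. Choose $x\ne x'$ with $\|k(\cdot,x)-k(\cdot,x')\|_H\le\sqrt c$, and let the $Z_t$ be i.i.d. and uniform on $\{(x,1),(x',-1)\}$. Along the subsequence we have $\|f_n\|_H\le c^{-1/2}$, and so $|f_n(x)-f_n(x')|\le1$. This implies $\mathcal R(f_n)\ge\tau_*/2$, which contradicts (iii). □

*Proof of Theorem 5.*
The process is asymptotically dominated and (4) holds, so Theorem 4 and Lemma A3 apply. Choose $q>p$ such that $r:=p+q/a$ satisfies $\gamma r<2$. For $l\ge2$ put $m_l:=\lceil2^{ql/a}\rceil$, so that $\beta_X(m_l)=O(2^{-ql})$.

Let a superscript $X$ denote the marginal on $\mathcal X$. The maximal ergodic inequality gives
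$$\mathbb P\Big(\sup_n\frac1n\sum_{t=1}^n\|\mu^X_{t,m_l}-P_X\|>l^22^{-ql}\Big)\le\frac{2^{ql}\beta_X(m_l)}{l^2}=O(l^{-2}).$$
Hence, almost surely, $\sup_n\|\bar\mu^X_{n,m_l}-P_X\|\le l^22^{-ql}$ for all large $l$.

Next, take $\sigma_i^2=4^l/(4l)$ for all $i$ in (A2), and let $\Pi:=Q_0$. Let $g(\vartheta,x,y)$ be the indicator of $|W_\vartheta(x)|>2^{l+1}$. Then $\mathrm{KL}(Q_f\|\Pi)=2l4^{-l}\|f\|_H^2$, and the Gaussian tail bound gives
$$\mathbf 1\{|f|>3\cdot2^l\}-2e^{-2l}\le g_{Q_f}\le\mathbf 1\{|f|>2^l\}+2e^{-2l}.$$
Apply Lemma A1 with $m=m_l$, $\theta=1$ and $u=2\log(nl)$. The failure probabilities are summable over $(n,l)$. So, almost surely, for all large $l$, all $n$ and all $f\in H$,
$$P_X(|f|>3\cdot2^l)\le2D_n(|f|>2^l)+6e^{-2l}+l^22^{-ql}+\frac{4m_l}n\big(l4^{-l}\|f\|_H^2+\log(nl)\big). \tag{A7}$$

For $L\ge2$ we have the elementary bounds
$$\phi_{3\cdot2^L}(t)^p\le3\sum_{l\ge L}2^{pl}\mathbf 1\{|t|>3\cdot2^l\},\qquad\sum_{l\ge L}2^{pl}\mathbf 1\{|t|>2^l\}\le4\phi_{2^{L-1}}(t).$$
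By Lemma A3, eventually $\|f_n\|_H^2\le1/\lambda_n$. For $t=f_n(x)$, only the indices in $\Lambda_n:=\{l\ge L:4^l\le1/\lambda_n\}$ then contribute, and these satisfy $l=O(\log n)$. For large $L$ and $n$, (A7) gives, with a constant $K$,
$$P_X\big(\phi_{3\cdot2^L}(f_n)^p\big)\le24D_n\phi_{2^{L-1}}(f_n)+K\sum_{l\ge L}2^{pl}\big(e^{-2l}+l^22^{-ql}\big)+\frac K{n\lambda_n}\sum_{l\in\Lambda_n}l\,2^{(r-2)l}+\frac{K\log n}{n\lambda_n^{r/2}}.$$

We let $n\to\infty$ and then $L\to\infty$. The first term vanishes by (A3), and the second is the tail of a convergent series. The fourth tends to zero because $\gamma r<2$. If $r<2$, the third term is bounded by a constant times the tail of a convergent series. If $r\ge2$, it is $O(n^{-1}\lambda_n^{-r/2}\log^2n)$ and tends to zero with $n$.

The claim now follows from (A1) and Theorem 4. For the last assertion take $p=\gamma=1$ and use (3). □

For Theorem 6 we construct a process that visits many small cells rarely, but stays in them for a long time. The next lemma provides the masses $w_c$ and the sojourn times $\ell_c$.

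**Lemma A5.**
*For every rate $b$ and real $N\ge1$ there are a set $\mathcal C$ with $|\mathcal C|\le5N$, weights $w_c>0$ and integers $\ell_c\ge1$, $c\in\mathcal C$, such that*
$$w_c\le\frac{\ell_c}N,\qquad\sum_{c:\ell_c>j}w_c\le2b_j\quad(j\ge0),\qquad1\le\sum_cw_c\le2,\qquad\sum_cw_c^2\ge\frac{\rho_N}4.$$

*Proof.*
For $i\ge0$ let $\ell(i):=|\{j\ge0:b_j\ge2^{-i}\}|$. Then $1\le\ell(i)<\infty$, and $\ell(i)>j$ if and only if $b_j\ge2^{-i}$. Let $I$ be the first $i$ with $\ell(i)>N2^{-i}$. For each $i\le I$, create $N_i:=\lceil N2^{-i}/\ell(i)\rceil$ elements $c$ with $w_c=2^{-i}/N_i$ and $\ell_c=\ell(i)$. The first three displayed properties follow directly.

We have $N_I=1$ and $N_i\le2N2^{-i}/\ell(i)$ for $i<I$. Hence $|\mathcal C|\le4N+1\le5N$ and
$$\sum_cw_c^2\ge\frac1{2N}\sum_{i<I}2^{-i}\ell(i)+4^{-I}.$$
If $I=0$, the last property follows from $\rho_N\le2$. Otherwise take $m=\ell(I-1)$ in (2), so that $b_m^2\le4\cdot4^{-I}$. For $j<m$, the smallest $i$ with $2^{-i}\le b_j$ satisfies $i<I$, $b_j\le2\cdot2^{-i}$ and $j<\ell(i)$. Therefore $\sum_{j<m}b_j\le2\sum_{i<I}2^{-i}\ell(i)$, and so $\rho_N\le4\sum_cw_c^2$. □

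*Proof of Theorem 6.*
By restricting to a line and rescaling, we may assume $d=1$ and $k(x,x')=e^{-(x-x')^2}$. Put $\omega_n:=\max\{\rho_n^{1/p},1/n\}$ and $u:=2/(2-p)\in(1,2]$.

*Step 1: parameters.* For $s\ge1$ let $\varepsilon_s:=2^{-s-5}$. By assumption, there are increasing integers $n_s\ge\varepsilon_s^{-2}$ with
$$\frac13\Big(\frac{\tau_*\varepsilon_s\omega_{n_s}}{8\lambda_{n_s}}\Big)^{p/2}\ge4+s\varepsilon_s^{-3}. \tag{A8}$$
When $s$ is fixed we write $\varepsilon,n,\lambda$ for $\varepsilon_s,n_s,\lambda_{n_s}$. Apply Lemma A5 with $N:=\varepsilon^2n$, and call the elements of $\mathcal C$ the cells of stage $s$.

We have $\|w\|_u\ge\|w\|_2\ge\rho_N^{1/2}/2$, and Hölder's inequality gives $\|w\|_u\ge(5N)^{-p/2}$. As $N\le n$, it follows that $\|w\|_u\ge\omega_n^{p/2}/3$. Define
$$r_c:=\varepsilon^3w_c,\qquad v_c:=\varepsilon\Big(\frac{w_c^u}{\|w\|_u^u}+\frac1N\Big),\qquad\delta_c:=\Big(\frac{8\lambda}{\tau_*v_c}\Big)^{1/2}.$$
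Then $\sum_cr_c\le2\varepsilon^3$, $\sum_cv_c\le6\varepsilon$ and $nv_c\ge1/\varepsilon$. Since $1+up/2=u$, (A8) gives
$$\sum_cw_c\delta_c^{-p}\ge\Big(\frac{\tau_*\varepsilon}{8\lambda}\Big)^{p/2}\|w\|_u\ge4+s\varepsilon^{-3}.$$
Cells with $\delta_c>1/2$ contribute at most $4$ to this sum, and we discard them. The set $\mathcal C_s$ of remaining cells satisfies
$$\sum_{c\in\mathcal C_s}r_c\delta_c^{-p}\ge s. \tag{A9}$$

*Step 2: the process.* Enumerate the cells of all stages. A cell $c$ consists of three points $x_c^\pm:=z_c\pm\delta_c$ and $x_c^*:=z_c+1$, with responses $\pm1$ and $0$, respectively. We add the point $0$ with response $0$. Choose the centres $z_c$ successively and so far apart that the cells and the point $0$ are disjoint and
$$k(x,x')\le\lambda_{n_s}\delta_c^2/15 \tag{A10}$$
whenever $x$ belongs to $c\in\mathcal C_s$ and $x'$ is one of our points outside $c$.

Let $B_{c,t}$ and $V_t$ be independent random variables, for all cells $c$ and all $t\in\mathbb Z$. Here $B_{c,t}$ is Bernoulli with mean $r_c/\ell_c$. The variable $V_t$ equals each of $x_c^+$ and $x_c^-$ with probability $v_c$, and equals $0$ otherwise. This is possible since $\sum_s12\varepsilon_s<1$.

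Call $c$ *active* at time $t$ if $B_{c,t'}=1$ for some $t-\ell_c<t'\le t$. Set $X_t:=x_c^*$ for the first active cell $c$, and $X_t:=V_t$ if no cell is active. Let $Y_t$ be the response attached to $X_t$. This process is stationary. As the sum of all $r_c$ is below $1/4$, no cell is active at time $0$ with probability at least $3/4$, and
$$P_X(\{x_c^*\})\ge\tfrac34(1-e^{-r_c})\ge r_c/2. \tag{A11}$$

Fix $j\ge1$. Replacing all $B_{c,t}$ with $t\le0$ by zero turns $(Z_t)_{t\ge j}$ into a sequence that is independent of the original $(Z_t)_{t\le0}$. The probability that this changes $(Z_t)_{t\ge j}$ is at most $\sum_c(\ell_c-j)_+r_c/\ell_c$. Therefore
$$\beta(j)\le2\sum_{c:\ell_c>j}r_c\le4b_j\sum_{s:\ \max_{c\in\mathcal C_s}\ell_c>j}\varepsilon_s^3.$$
Each $\mathcal C_s$ is finite, so the last sum tends to zero as $j\to\infty$. Thus $Z\in\mathcal M(b)$.

*Step 3: most cells are good.* Fix $s$. Call $c\in\mathcal C_s$ *good* if it is not active at any of the times $1,\dots,n$ and each of $x_c^\pm$ occurs at least $nv_c/4$ times among $X_1,\dots,X_n$. The first requirement fails with probability at most $(n+\ell_c)r_c/\ell_c\le\varepsilon+2\varepsilon^3\le2\varepsilon$.

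Let $T_n$ be the number of times in $\{1,\dots,n\}$ at which no cell is active. The ergodic theorem gives $\mathbb P(T_n<n/2)\to0$. Given all the Bernoulli variables, the number of occurrences of $x_c^+$ is binomial with parameters $T_n$ and $v_c$, and the same holds for $x_c^-$. If $T_n\ge n/2$, Chebyshev's inequality shows that each count is below $nv_c/4$ with conditional probability at most $4/(T_nv_c)\le8\varepsilon$.

Hence $\mathbb P(c\text{ is not good},\,T_n\ge n/2)\le18\varepsilon$. By Markov's inequality and (A9),
$$\mathbb P\Big(\sum_{c\in\mathcal C_s\text{ good}}r_c\delta_c^{-p}\ge s/2\Big)\ge1-36\varepsilon_s-\mathbb P(T_{n_s}<n_s/2)\longrightarrow1. \tag{A12}$$

*Step 4: the estimator overshoots in good cells.* The optimality condition for (1) reads
$$f_n=\frac1{2n\lambda}\sum_{t=1}^nh_t\,k(\cdot,X_t),\qquad h_t\in\partial L_\tau(Y_t-f_n(X_t))\subset[\tau-1,\tau].$$
Fix a good cell and drop the index $c$. Since $x^*$ is not in the sample,
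$$f_n=A_+k(\cdot,x^+)+A_-k(\cdot,x^-)+g,$$
where $g$ collects the terms from outside the cell. By (A10), $|g|\le\delta^2/30$ at the three points of the cell.

The Gram matrix $G$ of $x^+,x^-$ has diagonal entries $1$ and off-diagonal entries $\kappa:=e^{-4\delta^2}$. As $\delta\le1/2$, we have $2\delta^2\le1-\kappa\le4\delta^2$. In the maximum norm, $G^{-1}$ has operator norm $1/(1-\kappa)$. Hence the vector
$$A^0:=G^{-1}\big(1-g(x^+),\,-1-g(x^-)\big)^\top$$
satisfies $|A^0_\pm|<\delta^{-2}$. The residuals $E_\pm:=f_n(x^\pm)\mp1$ are given by $E=G(A-A^0)$.

If $E_+>0$, then $h_t=\tau-1$ whenever $X_t=x^+$, and so $A_+\le-\tau_*v_c/(8\lambda)=-\delta^{-2}$. Similarly, $E_+<0$ forces $A_+\ge\delta^{-2}$. The same holds at $x^-$. Thus $E\ne0$ would give $(A-A^0)^\top G(A-A^0)=(A-A^0)^\top E<0$, which is impossible.

So $A=A^0$. Using $G^{-1}(1,-1)^\top=(1,-1)^\top/(1-\kappa)$, we obtain
$$f_n(x^*)\ge\frac{e^{-(1-\delta)^2}-e^{-(1+\delta)^2}}{1-\kappa}-\frac1{30}-\frac{\delta^2}{30}\ge\frac{e^{-5/4}}\delta-\frac1{24}\ge\frac1{4\delta}.$$

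Finally, $F^*(x_c^*)=\{0\}$. On the event in (A12), the last inequality and (A11) give
$$d_p(f_{n_s})\ge\sum_{c\in\mathcal C_s\text{ good}}\frac{r_c}2(4\delta_c)^{-p}\ge\frac s{16}.$$
The probability of this event tends to one, which proves the theorem. □
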